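# Dimension-Free Competitive Ratios for Online Learning with Vector Costs and Bandits with Knapsacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In online learning with vector costs (OLVC), each action incurs a cost vector in $d$ dimensions, and the learner minimizes a norm of the total. Kesselheim and Singla showed that for $\ell_\infty$ the competitive ratio is $1$ on stochastic inputs and $\Theta(\log d)$ on adversarial ones. We determine the ratio exactly in terms of one parameter of the input, its *sensitivity* $S$. A single algorithm is $S$-competitive for every monotone norm, with bandit feedback and an additive term of order $\sqrt{T\log T}$. No algorithm does better, for any real $S\ge1$.

In particular, if the costs of each action lie in an unknown subspace of dimension $s$, the optimal dimension-free ratio is exactly $s$. The case $s=1$ gives sublinear regret for adversarial load balancing with bandit feedback under every monotone norm. For Bandits with Knapsacks (BwK) we obtain the ratio $\max\{2,\,S\cdot T/\mathrm{OPT}\}$ for every monotone norm, and show that $S\cdot T/\mathrm{OPT}$ cannot be improved. Both algorithms have sublinear regret on stochastic inputs. Neither needs to know $S$, $\mathrm{OPT}$, or the arrival model.

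## 1 Introduction

An online learner picks one of $n$ actions in each of $T$ steps and competes with the best fixed choice in hindsight. With scalar costs, sublinear regret is possible whether the costs are random or adversarial, even if the learner sees only the costs it pays [ACFS02].

Vector costs behave differently. For the $\ell_p$ norm, Kesselheim and Singla [KS20] obtained sublinear regret on stochastic inputs and a tight ratio of $\Theta(\min\{p,\log d\})$ on adversarial inputs. Later work gave $O(\log^2 d)$ for symmetric norms [KMS23]. For general monotone norms, the supermodular approximation method of [KMS24] provably loses $\Omega(\sqrt d)$.

These bounds do not say which kind of change over time makes an input hard, and they all grow with the number of resources. We show that, in OLVC, the adversary gains nothing by changing *how much* each action costs. It gains only by changing *which resources* an action uses, and we compute this gain exactly.

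**Model.** Fix a *monotone* norm on $\mathbb R^d$, meaning that $0\le u\le v$ implies $\|u\|\le\|v\|$. In step $t$, action $i$ has a cost $c_{t,i}\in\mathbb R^d_{\ge0}$ with $\|c_{t,i}\|\le1$. (Costs in $[0,1]^d$ are covered by dividing the norm by $\|\mathbf 1\|$.) The learner draws an action, incurs its cost $v_t$, and sees no other cost.

An adversary fixes the mean costs $\bar c_{t,i}$ in advance. Given the past, the costs of step $t$ have these means and are independent of the learner's draw. Deterministic costs give the adversarial model, and constant means give the stochastic model.

The learner may be told a set $E\subseteq[n]\times[d]$ of action–resource pairs outside which all costs vanish. Taking all pairs is always allowed. We assume that every action and every resource occurs in $E$, and write
$$D:=|E|\le nd,\qquad H:=D\ln(2nT).$$

### 1.1 Online Load Balancing

In OLVC the learner's cost is $\mathrm{ALG}:=\mathbb E\|\sum_t v_t\|$. The benchmark is any distribution $x^*\in\Delta_n$, with cost
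$$\mathrm{OPT}:=\Big\|\sum_i x_i^*L_i\Big\|,\qquad\text{where}\quad L_i:=\sum_t\bar c_{t,i}.$$
By Jensen's inequality, this is at most the expected norm of the benchmark's load. An algorithm is $\alpha$-*competitive* if $\mathrm{ALG}\le\alpha\cdot\mathrm{OPT}+o(T)$.

We define the *sensitivity* of an action, and of the benchmark, by
$$\gamma_{t,i}:=\min\{\gamma\ge0:\ \bar c_{t,i}\le\gamma L_i\},\qquad S_i:=\sum_t\gamma_{t,i},\qquad S:=\sum_i x_i^*S_i. \tag{1}$$
The *rank* of action $i$ is the dimension of the span of $\bar c_{1,i},\dots,\bar c_{T,i}$. It is an upper bound on $S_i$ (Fact 2.1). Here are some examples.

| The mean cost vectors of each action… | $S$ is at most |
|---|---|
| are constant | $1$ |
| have a fixed unknown direction and adversarial lengths | $1$ |
| vary by a factor of at most $1+\epsilon$ in each coordinate | $1+\epsilon$ |
| use $s$ resources, or take $s$ values, or are polynomials in $t$ of degree less than $s$ | $s$ |
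| are monotone in $t$ in each coordinate | $2+2\ln T$ |

The last row uses $\gamma_{t,i}\le 1/t+1/(T-t+1)$. Our first main result is stated formally in Theorem 3.1 and Propositions A.1 and A.2.

> **Main Result 1.** For every monotone norm, one bandit algorithm guarantees
> $$\mathrm{ALG}\le S\cdot\mathrm{OPT}+O(\sqrt{HT})$$
> on every input and against every benchmark. For each real $S\ge1$, no smaller ratio is possible for all $n$ and $d$. This holds even for $\ell_\infty$, and even if the learner sees the costs before acting. For inputs whose actions have rank at most $s$, the optimal ratio is exactly $s$.

The algorithm solves two convex programs with $O(D)$ variables per step. It uses the same learning rate on stochastic and adversarial inputs.

The closest earlier work is on *global cost functions* [EKMM09, RST11, LHT20, Kwo21]. There, action $i$ loads only machine $i$, so every action has rank one and a known direction. Those papers obtain sublinear regret with full feedback. To our knowledge, $\sqrt T$-type regret with bandit feedback was not known even for makespan. For that case we obtain $O(\sqrt{T\log(nT)}+n\log(nT))$.

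The result has three limitations. It does not improve the worst case over unrestricted inputs, where $S$ can be as large as $d$. (Appendix B shows how to retain the ratio of [KS20] there.) The additive term is polynomial in $d$ unless a sparse $E$ is known. Finally, the guarantee holds in expectation, for means fixed in advance.

### 1.2 Bandits with Knapsacks

In BwK [BKS18], action $i$ also earns a reward $r_{t,i}\in[0,1]$, whose mean $\bar r_{t,i}$ is again fixed by the adversary. An additional null action has no cost and no reward. The learner maximizes its expected reward $\mathrm{ALG}$ while keeping the norm of its load at most $B$, where $1\le B\le T$.

A benchmark plays a fixed distribution until some time $\tau^*$. Let $x^*$ be its probabilities on the non-null actions. We require $\|\sum_{t\le\tau^*}\sum_i x^*_i\bar c_{t,i}\|\le B$ and set $\mathrm{OPT}:=\sum_{t\le\tau^*}\langle\bar r_t,x^*\rangle$. The quantities $L_i,\gamma_{t,i},S$ are computed on the first $\tau^*$ steps.

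Adversarial BwK was introduced in [ISSS22]. Ratios obtained for $\ell_\infty$ include $O(\log d\log T)$ [KS20] and $T/B$ [CCK22]. Our second main result is proved in Theorems 4.3 and 4.4 and Proposition A.3.

> **Main Result 2.** For every monotone norm, one bandit algorithm guarantees $\mathrm{ALG}\ge\mathrm{OPT}/\alpha-O(T\sqrt{H/B})$, where
> $$\alpha=\min\Big\{\frac TB,\ \max\Big\{2,\ \frac{S\cdot T}{\mathrm{OPT}}\Big\}\Big\}$$
> in general and $\alpha=1$ on stochastic inputs. For all integers $s,g\ge1$, no algorithm has a ratio below $sg$ on all $\ell_\infty$ inputs with rank at most $s$ and $\mathrm{OPT}=T/g$.

So the ratio is constant whenever the rank is bounded and the benchmark earns a constant per step. This holds for adversarial rewards, for any number of resources, and however small $B/T$ is.

### 1.3 Further Related Work

Pricing the resources and running a scalar learner against the prices is standard [BKS18, AD14, KS20, ISSS22]. Letting the action respond to the prices goes back to Blackwell [Bla56]; see [MPS14] for unknown games. What is new here is a family of responses that competes with $S\cdot\mathrm{OPT}$ and can be learned through linear losses under bandit feedback.

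Azar et al. [AFFT14] obtain sublinear regret for vector outcomes against a weaker, blockwise benchmark. Fikioris and Tardos [FT23] interpolate between stochastic and adversarial BwK by bounding the factor by which each mean may change. Bounded rank allows changes of any size.

The quantity $S_i$ is the *total sensitivity* of Langberg and Schulman [LS10] from the theory of coresets, and Fact 2.1 is essentially theirs. We prove it with a maximum-volume basis, as in [AK08]. Our learning subroutine is log-barrier mirror descent [FLLST16, WL18]. The lower bounds adapt the nested instances of [ANR95, KS20].

## 2 Our Approach via a Linear Surrogate Problem

We turn vectors into scalars using prices from
$$W:=\{w\in\mathbb R^d_{\ge0}:\ \langle w,v\rangle\le\|v\|\ \text{ for all } v\ge0\}.$$
This set is compact and convex, and it contains a strictly positive vector. The function $v\mapsto\|v_+\|$ is convex, positively homogeneous and nondecreasing, so its subgradients lie in $W$. Hence $\|v\|=\max_{w\in W}\langle w,v\rangle$ for $v\ge0$.

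The usual reduction competes with the priced cost of a fixed distribution, and this is too weak for us. Take $\ell_\infty$ and $n=d$ machines. Suppose that in step $t$ only machine $j_t$ has a nonzero cost, equal to $1$, and that $j_t$ cycles through the machines. The optimum is $T/d^2$. But at prices $w_t=e_{j_t}$, every fixed distribution pays $T/d$.

**Why Sensitivity Appears.** For $w\in W$, Eq. (1) and Cauchy–Schwarz give
$$\min_i\langle w,\bar c_{t,i}\rangle\le\Big(\sum_i x_i^*\sqrt{\gamma_{t,i}\langle w,L_i\rangle}\Big)^2\le\Big(\sum_ix^*_i\gamma_{t,i}\Big)\cdot\mathrm{OPT}.$$
So a learner who always knew the currently cheapest action would pay at most $S\cdot\mathrm{OPT}$, whatever the prices. We will match this bound without knowing the cheapest action.

**Fact 2.1 (Rank).** *If action $i$ has rank $s$, then $S_i\le s$.*

*Proof.* For each $j$ with $L_{ij}>0$, let $f_j:=(\bar c_{t,ij}/L_{ij})_{t\in[T]}$. These are probability vectors, and they span a space of dimension $s$. Choose $s$ of them that span a parallelepiped of maximum volume. By Cramer's rule, each $f_j$ is a combination of the chosen vectors with coefficients in $[-1,1]$. It is therefore coordinatewise at most their sum. Thus $S_i=\sum_t\max_jf_j(t)\le s$. ∎

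**The Learning Subroutine.** Let $K\subseteq\mathbb R^k_{\ge0}$ be compact and convex with a strictly positive point. The *barrier learner* on $K$ with rate $\eta$ starts at the point $\theta_1\in K$ that maximizes $\sum_e\ln\theta_e$. On receiving a linear loss $g_t$, it moves to
$$\theta_{t+1}:=\arg\min_{\theta\in K}\ \eta\, g_t(\theta)+\mathrm{Div}(\theta,\theta_t),\qquad \mathrm{Div}(u,\theta):=\sum_e\Big(\frac{u_e}{\theta_e}-1-\ln\frac{u_e}{\theta_e}\Big).$$
The *size* of $g_t$ is $|g_t|:=\sum_e|g_{t,e}|\,\theta_{t,e}$. Throughout, $\delta:=1/(2nT)$ and $\theta^\delta:=(1-\delta)\theta+\delta\theta_1$.

**Fact 2.2 (Regret).** *Every $\theta\in K$ satisfies $\theta\le k\theta_1$. If $\eta|g_t|\le1/2$ for all $t$, then for every $\sigma\le T$ and $\theta\in K$,*
$$\sum_{t\le\sigma}\big(g_t(\theta_t)-g_t(\theta^\delta)\big)\le\frac{k\ln(1/\delta)}\eta+\eta\sum_{t\le\sigma}|g_t|^2.$$

*Proof.* Optimality of $\theta_1$ gives $\sum_e\theta_e/\theta_{1,e}\le k$ on $K$. This proves the first claim. Together with $\theta^\delta\ge\delta\theta_1$, it also gives $\mathrm{Div}(\theta^\delta,\theta_1)\le k\ln(1/\delta)$.

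For $u=\theta^\delta$, first-order optimality of $\theta_{t+1}$ gives
$$\eta\, g_t(\theta_{t+1}-u)\le \mathrm{Div}(u,\theta_t)-\mathrm{Div}(u,\theta_{t+1})-\mathrm{Div}(\theta_{t+1},\theta_t).$$
Put $b_e=\eta g_{t,e}\theta_{t,e}\in[-\frac12,\frac12]$ and $q_e=\theta_{t+1,e}/\theta_{t,e}$. Maximizing over each $q_e>0$,
$$\eta\, g_t(\theta_t-\theta_{t+1})-\mathrm{Div}(\theta_{t+1},\theta_t)=\sum_e\big((1+b_e)(1-q_e)+\ln q_e\big)\le\sum_e\big(b_e-\ln(1+b_e)\big)\le\sum_eb_e^2.$$
The last sum is at most $\eta^2|g_t|^2$. Add the two inequalities and sum over $t$. ∎

The left side of the last display is nonnegative, which keeps every $q_e$ between two positive constants. So all expectations below are finite.

**The Surrogate Problem.** Besides prices $w_t\in W$, we maintain two parameters for each action: a *weight* $z_{t,i}>0$ and a *share* $Y_{t,i}\in\mathbb R^d_{\ge0}$. The share is positive on the resources that $E$ allows for action $i$, and zero elsewhere. The weight is a guess for $x^*_i$, and the share is a guess for $x_i^*L_i/\mathrm{OPT}$.

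Let $y_{t,i}:=\langle w_t,Y_{t,i}\rangle>0$ be the price of the share. Let $\xi_{t,i}$ indicate that we play $i$, and let $\mathbb E_t$ denote expectation given the past. Our algorithms will ensure that
$$x_{t,i}:=\mathbb E_t[\xi_{t,i}]\le z_{t,i}^2/y_{t,i}. \tag{2}$$
The surrogate loss is the following linear function of $(z,Y)$:
$$G_t(z,Y):=\sum_i\xi_{t,i}\,\langle w_t,c_{t,i}\rangle\Big(\frac{2z_i}{z_{t,i}}-\frac{\langle w_t,Y_i\rangle}{y_{t,i}}\Big).$$
It uses only observed costs. The next claim follows by substitution.

**Claim 2.3.** *We have $G_t(z_t,Y_t)=\sum_i\xi_{t,i}\langle w_t,c_{t,i}\rangle$, and the size of $G_t$ is three times this value.*

So the current parameters pay exactly the priced cost. Any other parameters pay an amount that can be bounded independently of the prices.

**Lemma 2.4.** *Assume (2). If $z,Y,b\ge0$ satisfy $z_i^2\,\bar c_{t,i}\le b_iY_i$ for all $i$, then $\mathbb E_t[G_t(z,Y)]\le\sum_ib_i$.*

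*Proof.* Fix $i$, and put $\alpha=z_i/z_{t,i}$ and $\beta=\langle w_t,Y_i\rangle/y_{t,i}$. The $i$-th term has conditional mean $x_{t,i}\langle w_t,\bar c_{t,i}\rangle(2\alpha-\beta)$. If $2\alpha\le\beta$, this is at most $0$. Otherwise $z_i>0$, and it is at most
$$\frac{z_{t,i}^2}{y_{t,i}}\cdot\frac{b_i\langle w_t,Y_i\rangle}{z_i^2}\cdot(2\alpha-\beta)=b_i\,\frac{\beta(2\alpha-\beta)}{\alpha^2}\le b_i.\qquad∎$$

We also need the loss of the starting point. In each of our parameter sets $K\subseteq\mathbb R^k$, weights are at most $1$, and for every $t$ and $i$ some point of $K$ has $Y_i=\bar c_{t,i}$. By Fact 2.2, $\bar c_{t,i}\le kY_{1,i}$. Lemma 2.4 then gives
$$\mathbb E_t[G_t(z_1,Y_1)]\le kn. \tag{3}$$

## 3 Load Balancing

The algorithm runs two barrier learners with the same rate $\eta$. One chooses $w_t\in W$. The other chooses $(z_t,Y_t)$ from
$$K:=\Big\{(z,Y):\ z\in\Delta_n,\ \ Y\in\mathbb R^E_{\ge0},\ \ \Big\|\sum_iY_i\Big\|\le1\Big\}.$$
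Step $t$ has two parts.

1. Play action $i$ with probability proportional to $z_{t,i}^2/y_{t,i}$, and observe its cost $v_t$.
2. Give the loss $w\mapsto-\langle w,v_t\rangle$ to the first learner and the loss $G_t$ to the second.

Since $w_t\in W$, we have $\sum_iy_{t,i}\le1$. By Cauchy–Schwarz, $\sum_iz_{t,i}^2/y_{t,i}\ge(\sum_iz_{t,i})^2/\sum_iy_{t,i}\ge1$. Hence (2) holds.

### 3.1 The Competitive Ratio

**Theorem 3.1.** *For every $\eta\in(0,1/18]$ and every benchmark $x^*$,*
$$\mathrm{ALG}\le(1+20\eta)\,S\cdot\mathrm{OPT}+O(H/\eta).$$
*With $\eta=\min\{1/18,\sqrt{H/T}\}$, we have $\mathrm{ALG}\le S\cdot\mathrm{OPT}+O(\sqrt{HT})$.*

*Proof.* Let $a_t:=\langle w_t,v_t\rangle\in[0,1]$, $A:=\sum_ta_t$, and $\Lambda:=\sum_tv_t$.

The first learner's loss has size $a_t$. Apply Fact 2.2 with a price vector that attains $\|\Lambda\|$. Since $\delta\|\Lambda\|\le1$ and $d\le D$,
$$\|\Lambda\|\le(1+\eta)A+H/\eta+1. \tag{4}$$

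For the second learner, fix any $V>\mathrm{OPT}$ and compare with
$$z^*:=x^*,\qquad Y_i^*:=x_i^*L_i/V.$$
This point lies in $K$. By Eq. (1), $(z_i^*)^2\bar c_{t,i}\le(Vx_i^*\gamma_{t,i})\,Y_i^*$. So Lemma 2.4 gives
$$\mathbb E\sum_tG_t(z^*,Y^*)\le V\sum_t\sum_ix_i^*\gamma_{t,i}=SV.$$

By Claim 2.3, $G_t(z_t,Y_t)=a_t$ and $|G_t|=3a_t$, so $\eta|G_t|\le1/2$ and $|G_t|^2\le9a_t$. We apply Fact 2.2 with $k=n+D\le2D$, take expectations, and use Eq. (3) for the starting point:
$$\mathbb E[A]\le SV+\delta Tkn+2H/\eta+9\eta\,\mathbb E[A].$$
Here $\delta Tkn=k/2$. Letting $V\downarrow\mathrm{OPT}$ gives $(1-9\eta)\,\mathbb E[A]\le S\cdot\mathrm{OPT}+O(H/\eta)$. The first bound now follows from Eq. (4), because $(1+\eta)/(1-9\eta)\le1+20\eta$ for $\eta\le1/18$.

Since $\mathrm{ALG}\le T$, the second bound is trivial if $S\cdot\mathrm{OPT}\ge T$ or $H\ge T/324$. Otherwise it follows from the first. ∎

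### 3.2 Scheduling and Routing

**Corollary 3.2.** *Suppose action $i$ puts an adversarial load in $[0,1]$ on machine $i$ only. Under bandit feedback, every monotone norm with $\max_i\|e_i\|\le1$ admits regret $O(\sqrt{nT\log(2nT)})$. Makespan admits regret $O(\sqrt{T\log(2nT)}+n\log(2nT))$.*

*Proof.* Here $S\le1$ and $D=n$. For makespan, the best benchmark has $\mathrm{OPT}\le T/n$, and we take $\eta=\min\{1/18,\ n\sqrt{\ln(2nT)/T}\}$. ∎

The first bound is optimal up to the logarithm, since $\ell_1$ gives the classical bandit problem [ACFS02].

The algorithm also handles exponentially many actions. Let $\mathcal F$ be a family of nonempty subsets that covers $[n]$. Playing $F\in\mathcal F$ costs $\sum_{i\in F}c_{t,i}$, which we assume has norm at most $1$, and reveals $c_{t,i}$ for each $i\in F$. A benchmark is a point $x^*$ of $P:=\mathrm{conv}\{\mathbf 1_F:F\in\mathcal F\}$. We define $\mathrm{OPT}$ and $S$ by the same formulas as before.

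**Theorem 3.3.** *The bounds of Theorem 3.1 hold for every such family $\mathcal F$.*

*Proof.* Replace $\Delta_n$ by $P$ in the definition of $K$. The proof of Theorem 3.1 uses the sampling rule only through (2), so it suffices to ensure (2).

Write $z_t=\sum_F\lambda_F\mathbf 1_F$ as a convex combination, and let $\pi(F):=\sum_{i\in F}y_{t,i}/z_{t,i}$. Play $F$ with probability proportional to $\lambda_F/\pi(F)$. We have $\sum_F\lambda_F\pi(F)=\sum_iy_{t,i}\le1$, so Jensen's inequality gives $\sum_F\lambda_F/\pi(F)\ge1$. Therefore
$$x_{t,i}\le\sum_{F\ni i}\frac{\lambda_F}{\pi(F)}\le\frac{z_{t,i}}{y_{t,i}}\sum_{F\ni i}\lambda_F=\frac{z_{t,i}^2}{y_{t,i}}.\qquad∎$$

For example, consider routing with adversarial edge costs under any monotone norm of the edge loads. The ratio is at most the average number of edges on the benchmark's paths.

## 4 Bandits with Knapsacks

Let $\rho:=B/T$ and $\eta:=\sqrt{H/B}$. We may assume $\eta\le1/60$, since otherwise the claimed bounds are trivial. We again run two barrier learners with rate $\eta$.

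As in [BKS18], time is an extra resource. The first learner chooses $(w_{t,0},w_t)$ from
$$W':=\{(w_0,w):\ 0\le w_0\le1,\ w\in(1-w_0)W\},$$
and it receives the loss $-(\rho w_0+\langle w,v_t\rangle)$. The second learner chooses $\theta_t=(f_t,\mu_t,z_t,Y_t)$ from
$$K':=\Big\{(f,\mu,z,Y)\ge0:\ \ \sum_i(f_i+2z_i)\le1,\ \ \mu+\Big\|\sum_iY_i\Big\|\le1\Big\}.$$
Here $f\in\mathbb R^n$ holds probabilities that do not respond to prices, and $\mu\in\mathbb R$ is their share of the budget. There are $k=2n+1+D\le4D$ coordinates.

In step $t$, the algorithm does exactly one of the following.

- It plays $i$ in *fixed mode* with probability $f_{t,i}$. Let $\phi_{t,i}$ indicate this event.
- It plays $i$ in *responsive mode* with probability $x_{t,i}:=\min\{z_{t,i}^2/y_{t,i},\,2z_{t,i}\}$. Let $\xi_{t,i}$ indicate this event, so that (2) holds.
- It plays the null action with the remaining probability.

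It then forms the optimistic reward estimates
$$\hat r_{t,i}:=1-\frac{\xi_{t,i}(1-r_{t,i})}{\max\{x_{t,i},\,z_{t,i}/2\}}$$
and gives the second learner the linear loss $-R_t$, where
$$R_t(\theta):=\sum_i\phi_{t,i}\big(\rho r_{t,i}-\langle w_t,c_{t,i}\rangle\big)\frac{f_i}{f_{t,i}}+\rho(1-w_{t,0})\mu+2\rho\langle\hat r_t,z\rangle-G_t(z,Y).$$
The algorithm stops once the norm of its load exceeds $B-1$, so it never violates the budget. Let $\tau\le T$ be its last step, and let $a_t:=\langle w_t,v_t\rangle$.

**Claim 4.1.** *In every step $t\le\tau$, we have $\mathbb E_t[\hat r_{t,i}]\ge\bar r_{t,i}$, the size bound $|R_t|\le7\rho+3a_t\le10$, and*
$$\mathbb E_t[R_t(\theta_t)]\le\rho\,\langle\bar r_t,f_t+x_t\rangle+\rho(1-w_{t,0})-\mathbb E_t[a_t].$$

*Proof.* We have $\bar r_{t,i}\le\mathbb E_t[\hat r_{t,i}]\le1$, with equality on the left if $x_{t,i}\ge z_{t,i}/2$. The four terms of $R_t$ have sizes at most $\rho+a_t\sum_i\phi_{t,i}$, $\ \rho$, $\ 5\rho$, and $3a_t\sum_i\xi_{t,i}$, respectively.

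Next we show that $2z\,\mathbb E_t[\hat r]\le x\bar r+y$ for each action, dropping the indices $t,i$.

- If $x=2z$, the left side equals $x\bar r$.
- If $x=z^2/y\ge z/2$, the left side is $2\sqrt{xy}\,\bar r\le(x+y)\bar r\le x\bar r+y$.
- If $x=z^2/y<z/2$, then $y>2z\ge 2z\,\mathbb E_t[\hat r]$.

Finally, $(1-w_{t,0})\mu_t+\sum_iy_{t,i}\le1-w_{t,0}$ by the definitions of $W'$ and $K'$. Summing over $i$ and using Claim 2.3 proves the inequality. ∎

The following lemma reduces both arrival models to finding a good point of $K'$.

**Lemma 4.2.** *Fix $m\le T$, $\theta\in K'$, and numbers $h_1,\dots,h_m\le1$. Suppose that $\mathbb E_t[R_t(\theta)]\ge\rho h_t$ for all $t\le\min\{\tau,m\}$. Then*
$$\mathrm{ALG}\ge\sum_{t\le m}h_t-O\big(T\sqrt{H/B}\big).$$

*Proof.* Let $\sigma:=\min\{\tau,m\}$ and $A:=\sum_{t\le\sigma}a_t$. The event $t\le\sigma$ is determined before step $t$. So Claim 4.1 gives
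$$\mathbb E\sum_{t\le\sigma}R_t(\theta_t)\le\rho\,\mathrm{ALG}-\mathbb E\Big[A-\rho\sum_{t\le\sigma}(1-w_{t,0})\Big]. \tag{5}$$

Consider the first learner. If $\sigma=m$, the point $(1,0)$ gains $\rho m$ in the first $\sigma$ steps. If $\sigma<m$, the norm of the load exceeds $B-1$, so some point $(0,w)$ gains at least $\rho m-1$. The losses have size at most $\rho+a_t\le2$. In both cases, Fact 2.2 gives
$$A-\rho\sum_{t\le\sigma}(1-w_{t,0})\ge\rho(m-\sigma)-O(H/\eta)-2\eta(B+A). \tag{6}$$

For the second learner, Eq. (3) and $\mathbb E_t[\hat r_t]\ge0$ give $\mathbb E_t[R_t(\theta_1)]\ge-1-kn$. Hence $\mathbb E_t[R_t(\theta^\delta)]\ge\rho h_t-\delta(2+kn)$. By Fact 2.2 and Claim 4.1,
$$\mathbb E\sum_{t\le\sigma}R_t(\theta_t)\ge\rho\,\mathbb E\sum_{t\le\sigma}h_t-O(H/\eta)-10\eta\big(7B+3\,\mathbb E[A]\big). \tag{7}$$

Eq. (7) also holds for the point $0\in K'$ with all $h_t=0$. The right side of Eq. (5) is at most $2B-\mathbb E[A]$. Comparing the two and using $30\eta\le1/2$ gives $\mathbb E[A]=O(B+H/\eta)=O(B)$.

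All error terms are therefore $O(\sqrt{HB})$. Combining Eqs. (5)–(7),
$$\rho\,\mathrm{ALG}\ge\rho\,\mathbb E\Big[\sum_{t\le\sigma}h_t+(m-\sigma)\Big]-O(\sqrt{HB})\ge\rho\sum_{t\le m}h_t-O(\sqrt{HB}),$$
where the last step uses $h_t\le1$. Dividing by $\rho$ finishes the proof. ∎

### 4.1 Adversarial Bandits with Knapsacks

**Theorem 4.3.** *For every benchmark and every $\kappa\in[0,1/2]$,*
$$\mathrm{ALG}\ge2\kappa\,\mathrm{OPT}-\kappa^2ST-O\big(T\sqrt{H/B}\big).$$
*In particular, the ratio is at most $\max\{2,\,ST/\mathrm{OPT}\}$.*

*Proof.* Take $m=\tau^*$ and the point with $f=0$, $\mu=0$, $z=\kappa x^*$, and $Y_i=x_i^*L_i/B$. It lies in $K'$ because the benchmark respects the budget. By Eq. (1), $z_i^2\bar c_{t,i}\le(\kappa^2Bx_i^*\gamma_{t,i})\,Y_i$ for $t\le\tau^*$. By Lemma 2.4 and Claim 4.1, we may apply Lemma 4.2 with
$$h_t=2\kappa\langle\bar r_t,x^*\rangle-\kappa^2T\sum_ix_i^*\gamma_{t,i}\le1.$$
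These numbers sum to $2\kappa\,\mathrm{OPT}-\kappa^2ST$.

For the ratio, assume $\mathrm{OPT}>0$. If $ST\ge2\,\mathrm{OPT}$, then $\kappa=\mathrm{OPT}/(ST)$ gives $\mathrm{OPT}^2/(ST)$. Otherwise $\kappa=1/2$ gives at least $\mathrm{OPT}/2$. ∎

### 4.2 Stochastic Bandits with Knapsacks

The fixed mode gives sublinear regret on stochastic inputs. It also recovers the ratio of [CCK22].

**Theorem 4.4.** *If the mean costs and rewards are constant, then $\mathrm{ALG}\ge\mathrm{OPT}-O(T\sqrt{H/B})$. On every input, $\mathrm{ALG}\ge\rho\,\mathrm{OPT}-O(T\sqrt{H/B})$.*

*Proof.* Let $f\ge0$ satisfy $\sum_if_i\le1$ and $\|\sum_if_i\bar c_{t,i}\|\le\rho$ for all $t\le m$. Then $\theta=(f,1,0,0)$ lies in $K'$, and
$$\mathbb E_t[R_t(\theta)]=\rho\langle\bar r_t,f\rangle-\Big\langle w_t,\sum_if_i\bar c_{t,i}\Big\rangle+\rho(1-w_{t,0})\ge\rho\langle\bar r_t,f\rangle.$$
So Lemma 4.2 applies with $h_t=\langle\bar r_t,f\rangle$. For the first claim, take $f=(\tau^*/T)x^*$ and $m=T$. For the second, take $f=\rho x^*$ and $m=\tau^*$. ∎

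## A Lower Bounds

All instances below use $\ell_\infty$ and consist of phases of $N$ identical steps. We let $N\to\infty$ with the other parameters fixed, and $\mathrm{OPT}=\Theta(T)$ throughout. The bounds hold even for algorithms that play fractionally and see each step's costs and rewards before acting. Each instance depends on a uniformly random hidden string, so some fixed string achieves the stated bound.

### A.1 Load Balancing

We first show that Theorem 3.1 is tight for every possible cost profile of the benchmark.

**Proposition A.1.** *Let $u_1,\dots,u_m$ be nonzero nonnegative vectors with sensitivity $S$, and let $\epsilon>0$. There are known nonnegative linear maps $M_i$ and a family of instances with the following properties. In phase $k$, action $i$ costs a multiple of $M_iu_k$. The benchmark has sensitivity $S$. No algorithm is $(S-\epsilon)$-competitive.*

Every real $S>1$ occurs here, since the vectors $u_k=e_k+\beta\mathbf 1\in\mathbb R^m$ have sensitivity $m(1+\beta)/(1+m\beta)$ for $\beta\ge0$. Taking $m=1$ gives $S=1$.

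*Proof.* Drop the coordinates that are always zero and rescale the others so that $\sum_ku_k=\mathbf 1$. Let $\gamma_k=u_{k,j_k}$ be the largest entry of $u_k$, so that $\sum_k\gamma_k=S$.

Actions and resources are both indexed by $[q]^m$. Let $\iota(a,b)$ be the first position where the strings $a$ and $b$ differ, with $\iota(a,a)=m$. Draw a hidden string $a^*$. Call an action *alive* in phase $k$ if it agrees with $a^*$ on the first $k-1$ positions. In phase $k$, action $a$ puts load $u_{k,j_{\iota(a,b)}}$ on resource $b$. If $a$ is alive, this load is multiplied by a small $\lambda>0$.

The benchmark is the action $a^*$. It puts total load $\lambda N$ on every resource, and its sensitivity is $\sum_k\gamma_k=S$.

Let $Q$ be the expected total mass that the algorithm puts on actions that are not alive, with phase $k$ weighted by $\gamma_k$. Each such action puts load $\gamma_k$ on some resource, so $\mathrm{ALG}\ge Q/d$.

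During phase $k$, the digit $a^*_k$ is still uniform given the algorithm's view. So an alive action $a$ has $\iota(a,a^*)=k$ with probability at least $1-1/q$. Considering the resource $a^*$ gives
$$\mathrm{ALG}\ge(1-1/q)\,\lambda\,(SN-Q)\ge(1-1/q)\,S\cdot\mathrm{OPT}-\lambda d\cdot\mathrm{ALG}.$$
Choose $q$ large and then $\lambda$ small. ∎

The ratio $s$ is also forced when each action has only $s$ resources, all known in advance.

**Proposition A.2.** *For every integer $s\ge1$ and every $\epsilon>0$, no algorithm is $(s-\epsilon)$-competitive on all instances in which each action uses a known set of at most $s$ resources.*

*Proof.* The resources are the $d=q^{s-1}$ strings in $[q]^{s-1}$, and the actions are all $s$-tuples $(j_1,\dots,j_s)$ of resources. Draw a hidden resource $j^*$. For $k\le s$, let $J_k$ be the set of resources that agree with $j^*$ on the first $k-1$ positions, and let $J_{s+1}=\emptyset$.

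In phase $k$, an action loads only its resource $j_k$. The load is $\lambda|J_k|/d$ if $j_k\in J_k$, and $1$ otherwise.

The benchmark draws each $j_k$ uniformly from $J_k\setminus J_{k+1}$. These sets are disjoint and have size at least $(1-1/q)|J_k|$. Hence $\mathrm{OPT}\le\lambda N/(d(1-1/q))$.

Let $Q$ be the algorithm's expected total mass on choices with $j_k\notin J_k$. Then $\mathrm{ALG}\ge Q/d$. During phase $k$, the resource $j^*$ is uniform in $J_k$ given the algorithm's view. So its expected load is at least $(sN-Q)\lambda/d$. This gives
$$(1+\lambda)\,\mathrm{ALG}\ge s\lambda N/d\ge s(1-1/q)\,\mathrm{OPT}.$$
Choose $q$ large and $\lambda$ small. ∎

### A.2 Bandits with Knapsacks

**Proposition A.3.** *For all integers $s,g\ge1$ and every $\epsilon>0$, no algorithm is $(sg-\epsilon)$-competitive on all instances with rank at most $s$ and $\mathrm{OPT}=T/g$.*

*Proof.* There are $m=sg$ phases, divided into $g$ blocks of $s$ phases. The budget is $B=N/g$. The resources are the strings in $[q]^m$, and the non-null actions are the pairs $(h,a)\in[g]\times[q]^m$. Draw a hidden string $a^*$.

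Outside block $h$, action $(h,a)$ has no cost and no reward. In a phase $k$ of block $h$, it earns reward $1$. It also puts load $1$ on each resource $b$ that agrees with $a^*$ on the first $k-1$ positions and has $b_k\ne a_k$. Every action therefore has rank at most $s$.

The benchmark is uniform over the $g$ actions $(h,a^*)$. It loads a resource $b$ only in the phase where $b$ first differs from $a^*$, and then by $N/g=B$. It earns $T/g$. No fixed distribution earns more, since each action is rewarded in only $T/g$ steps.

During phase $k$, the digit $a_k^*$ is uniform given the algorithm's view. So each unit of reward puts expected load $1-1/q$ on the resource $a^*$. Hence $(1-1/q)\,\mathrm{ALG}\le B=\mathrm{OPT}/(sg)$. Choose $q$ large. ∎

Taking $s=1$ shows that the factor $T/\mathrm{OPT}$ is necessary even at rank one, where OLVC has sublinear regret.

## B Retaining a Worst-Case Guarantee

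Call a bound for OLVC *hereditary* if it still holds when the algorithm handles only some of the steps, each assigned to it on the basis of the past. The bound of Theorem 3.1 is hereditary. In a skipped step we set $\xi_t=0$, which satisfies (2) and leaves both learners unchanged.

**Proposition B.1.** *Suppose two algorithms have hereditary bounds $U_1$ and $U_2$ on their expected costs. For every $\epsilon>0$, they can be combined so that*
$$\mathrm{ALG}\le\min\{(1+\epsilon)U_1,\ (1+1/\epsilon)U_2\}+1.$$

*Proof.* Let $\Lambda_1$ and $\Lambda_2$ be the loads that the two algorithms have incurred so far. Give the next step to the second algorithm if $\|\Lambda_2\|<\epsilon\|\Lambda_1\|$, and to the first otherwise. Both norms are nondecreasing and grow by at most $1$ per step. So at all times
$$\|\Lambda_2\|\le\epsilon\|\Lambda_1\|+1\qquad\text{and}\qquad\|\Lambda_1\|\le\|\Lambda_2\|/\epsilon+1.$$
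Apply the triangle inequality and take expectations. ∎

The adversarial bound of [KS20] is also hereditary. Its proof uses only an upper bound on the benchmark's load and a scalar regret bound against adaptive adversaries. So for deterministic costs and the $\ell_p$ norm, one bandit algorithm has ratio $\min\{(1+\epsilon)S,\ O(\min\{p,\log d\}/\epsilon)\}$ for any fixed $\epsilon\in(0,1]$.
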